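# Sharp thresholds for machine-learning a family of convex problems with a learned loss scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong, Buescu, Dalby and Hobbs train one network on a family of pension problems by dividing each loss by an online estimate of the standard deviation of its gradient or of its value. Their convergence argument needs weights that minimise every loss at once. We find how far this can be relaxed. For a finite family of smooth, strongly convex losses, on a ball whose boundary does not bind, we define an explicit index $D$ that vanishes at a common minimiser. Take Robbins–Monro step sizes, with the scale learned sufficiently faster than the weights. If $D<1$ at one equilibrium of the mean update, the iterates converge to it. If $D<2$ throughout the ball, they converge to the set of equilibria. Compact invariant sets of the mean update have Hausdorff dimension at most $\max D$. The thresholds 1 and 2 are sharp for both scales and every condition number above one: with $D$ just above $n$, the mean update can be a multiple of any smooth inward-pointing vector field in $n$ dimensions. For the scale based on loss values, horseshoes occur just above 2, and the dimension bound is sharp at every real value from 2 upwards. We also exhibit non-convergence in a two-asset problem with exponential utility.

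## Introduction

The Sonnenschein–Mantel–Debreu theorem shows that the aggregate excess demand of well-behaved consumers can be almost arbitrary [1, 2, 3]. Something similar happens when one network is trained to serve a family of investors, and our goal is to find when it begins to happen.

In [4], Armstrong, Buescu, Dalby and Hobbs learn optimal pension strategies across a range of preference parameters. The losses differ by orders of magnitude, so each is divided by a standard deviation that is learned during training. They propose two choices: the standard deviation of the gradient, which we call the *gradient scale*, and that of the loss itself, which we call the *loss scale*. The second gave their best results.

They argue that the weights and the scale converge together, because the weights converge whatever the scale does [4, Theorems 2.3 and 2.5, Section 2.6]. The proof uses the fact that every scaled objective has the same minimiser. This holds when the strategy can be chosen separately for each parameter value, but a finite network generally has to compromise. The scale then determines the compromise, and the compromise determines the scale.

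Our main contribution is to measure this feedback by one number, the *index*, and to find its critical values. We consider finite families of smooth, strongly convex losses on a ball whose boundary does not bind. We use Robbins–Monro step sizes and suppose that the scale is learned sufficiently faster than the weights. An equilibrium of the mean update with index below 1 then attracts the iterates from every starting point. If the index is below 2 everywhere, there may be several equilibria, but the iterates approach the set of them. For the gradient scale and condition number $\kappa$, these conditions say that the signal-to-noise ratio of each member's gradient is below

$$\frac{2\sqrt{\kappa}}{\kappa-1}\qquad\text{and}\qquad\frac{2\sqrt{2(\kappa+1)}}{\kappa-1}$$

respectively. Neither bound depends on the number of weights or of members.

Our second contribution is to show that these constants cannot be improved, for either scale and any $\kappa>1$. With index just above $n$, a family with two market scenarios can have a multiple of any smooth inward-pointing vector field in $n$ dimensions as its mean update. Just above 2, the algorithm can therefore fail to converge, with probability close to one when the steps are small. This can happen even if weights and scale share a learning rate. For the loss scale we also construct chaotic invariant sets just above 2.

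Adaptive loss normalisation goes back at least to [5, 6]. Reweighting of convex objectives that do share a minimiser is studied in [7]. Normalisation by a standard deviation is also used in reinforcement learning. For binary rewards it amounts to optimising a transformed objective [8]. In general it moves the compromise between tasks [9] and can invalidate monotone-improvement arguments [10]. The examples of non-convergence for Adam in [11] exploit the dependence of the normaliser on the current sample, whereas our scale is predictable and can be asymptotically exact.

The threshold 1 resembles the contraction conditions for performative prediction [12] and for iterated GMM under misspecification [13]. Chaos in performative prediction has been obtained from learning rates that are large relative to the feedback [14], while ours is present in the limit of small steps. We know of no earlier sharp threshold for convergence under either learned scale.

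Several of our tools are classical. Convergence of area-contracting flows is due to Smith [15] and to Li and Muldowney [16], and the dimension estimate to Douady and Oesterlé [17]. We use Benaïm's theory of limit sets [18]. Writing a field as a positive combination of gradients of convex functions follows the viewpoint of Chiappori and Ekeland [19], and our chaotic example is a generalised baker's map [20]. Like the theory in [4], our results concern the abstract algorithm and not a recurrent network.

Section 1 describes the algorithm. Section 2 defines the index and proves convergence below the thresholds. Section 3 shows that they are sharp, and Section 4 gives two investment examples. Section 5 concludes.

## 1 The Scaled Algorithm and its Drift

### 1.1 The Family of Problems

The members of the family are indexed by $a$ in a finite set, and member $a$ is sampled with probability $p_a>0$. The weights $x$ lie in the ball $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$. In market scenario $\omega$, member $a$ has loss $L_a(\omega,x)$, with mean $f_a(x)$. Write $\mathrm{SD}[Y]=(\mathbb E\|Y-\mathbb EY\|^2)^{1/2}$.

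Set $Y_a=\nabla L_a$ for the gradient scale and $Y_a=L_a$ for the loss scale. In either case let $\bar Y_a(x)=\mathbb EY_a(\omega,x)$ and $\lambda_a(x)=\mathrm{SD}[Y_a(\omega,x)]$. The mean update under the exact scale is the *drift*

$$V(x)=-\sum_a p_a\frac{\nabla f_a(x)}{\lambda_a(x)}.$$

An *equilibrium* is a zero of $V$. We use the following assumptions.

- **(A1)** The functions $f_a,\bar Y_a,\lambda_a$ are smooth near $\mathcal X$, with $\lambda_a>0$ and $\nabla f_a=\mathbb E\nabla L_a$. The fourth moments of $L_a$ and $\nabla L_a$ are bounded on $\mathcal X$.
- **(A2)** The constraint does not bind: $\langle V(x),x\rangle<0$ when $\|x\|=R$.
- **(A3)** Each $L_a(\omega,\cdot)$ is $C^2$, and $\mu_aI\preceq\nabla^2L_a\preceq\ell_aI$ on $\mathcal X$ for constants $0<\mu_a\le\ell_a$. We write $\kappa_a=\ell_a/\mu_a$.

### 1.2 The Algorithm

We study the scheme of [4, Sections 2.2 and 2.5], with one mean estimate $m_a$ and one variance estimate $v_a$ for each member. At step $k$ we draw a fresh pair $(a,\omega)$, put $Y=Y_a(\omega,x^k)$ and set

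$$
\begin{aligned}
x^{k+1}&=\Pi\big[x^k-\gamma_k\nabla L_a(\omega,x^k)/\sqrt{v_a^k}\,\big],\\
m_a^{k+1}&=\Pi\big[m_a^k+\beta_k(Y-m_a^k)\big],\\
v_a^{k+1}&=\Pi\big[v_a^k+\beta_k(\|Y-m_a^k\|^2-v_a^k)\big].
\end{aligned}
$$

The other members' estimates are unchanged. The three projections $\Pi$ are onto $\mathcal X$, onto a compact convex set containing all values of the $\bar Y_a$, and onto an interval $[v_{\min},v_{\max}]\subset(0,\infty)$ containing all values of the $\lambda_a^2$. We regard these sets as part of the family. The initial estimates are arbitrary points of them.

The step sizes are positive and deterministic, the ratio $\gamma_k/\beta_k$ is bounded, and

$$\sum_k\gamma_k=\infty,\qquad S:=\sum_k\beta_k^2<\infty.$$

The next result lets us work with the drift from now on.

**Proposition 1.1 (From the Drift to the Iterates).** *Assume (A1) and (A2).*

1. *Suppose that $U\in C^1(\mathcal X)$ satisfies $\langle\nabla U,V\rangle\le-\|V\|^2$ and $\|\nabla U\|\le C\|V\|$, and that its values at equilibria form a set with empty interior. There is $\theta_0>0$ such that, if $\limsup\gamma_k/\beta_k<\theta_0$, then almost surely $V(x^k)\to0$ and $v_a^k-\lambda_a(x^k)^2\to0$ for every $a$.*
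2. *If $\gamma_k/\beta_k\to0$, the limit points of $(x^k)$ almost surely form a compact invariant set of $\dot x=V(x)$.*
3. *Suppose that $0<\rho<\|x^0\|<R$ and that $\langle V(x),x\rangle>0$ when $\|x\|=\rho$. There are $\theta_0,C>0$ such that, if $\gamma_k\le\theta_0\beta_k$ for all $k$, then with probability at least $1-C\sqrt S$ we have $\rho<\|x^k\|<R$ for all $k$. If also $V$ has no zero with $\|x\|\ge\rho$, then almost surely on this event $(x^k)$ has no limit.*

*Proof.* See Appendix A. ∎

On the event in part 3 the weights are never projected, so that part also applies when they are unconstrained.

## 2 Convergence Without a Common Minimiser

### 2.1 The Index

Moving the weights changes a member's gradient, which has a restoring effect. It also changes the member's scale, which may have the opposite effect. The index compares the two.

**Definition 2.1 (Index).** *For the gradient scale, let $r_a(x)=\|\nabla f_a(x)\|/\lambda_a(x)$ and*

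$$D_a(x)=\frac{\kappa_a-1}{2}\Big(\sqrt{1+r_a(x)^2}-1\Big).$$

*For the loss scale, let $s_a=\max_{\mathcal X}\mathrm{SD}[\nabla L_a]$ and*

$$D_a(x)=\frac{s_a\|\nabla f_a(x)\|}{\mu_a\lambda_a(x)}.$$

*In both cases put $D(x)=\max_aD_a(x)$ and $D^*=\max_{\mathcal X}D$.*

The index is zero at a common minimiser. It is unchanged if each loss is multiplied by its own positive constant, or if $x$ is rescaled. For the gradient scale with $\kappa_a>1$,

$$D_a<n\iff r_a<\frac{2\sqrt{n(n+\kappa_a-1)}}{\kappa_a-1}.$$

**Lemma 2.2 (Curvature Against Feedback).** *Assume (A1) and (A3). For $x,z\in\mathcal X$,*

$$\langle\nabla f_a(x)-\nabla f_a(z),x-z\rangle-\frac{\|\nabla f_a(z)\|}{\lambda_a(z)}\,|\lambda_a(x)-\lambda_a(z)|\,\|x-z\|\ \ge\ \mu_a(1-D_a(z))\|x-z\|^2.\tag{1}$$

*For every orthogonal projection $P$ of rank $n\ge1$, the Jacobian $V'$ satisfies*

$$\operatorname{tr}(PV'(x))\le-(n-D(x))\sum_a\frac{p_a\mu_a}{\lambda_a(x)}.\tag{2}$$

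*Proof.* We drop the subscript $a$. Minkowski's inequality gives $|\lambda(x)-\lambda(z)|\le\mathrm{SD}[Y(x)-Y(z)]$. For the loss scale this is at most $s\|x-z\|$, and (1) follows from strong convexity.

For the gradient scale, take $x\ne z$ and put

$$e=\frac{x-z}{\|x-z\|},\qquad G=\frac{\nabla L(x)-\nabla L(z)}{\|x-z\|}.$$

Then $G=He$ for a random symmetric matrix $H$ with spectrum in $[\mu,\ell]$. Hence $\|G-\frac{\ell+\mu}2e\|\le\frac{\ell-\mu}2$. So the numbers $t=\langle\mathbb EG,e\rangle-\frac{\ell+\mu}2$ and $c=\mathrm{SD}[G]$ satisfy $t^2+c^2\le(\frac{\ell-\mu}2)^2$. By Cauchy–Schwarz, the left side of (1), divided by $\|x-z\|^2$, is at least

$$\frac{\ell+\mu}2+t-r(z)c\ \ge\ \frac{\ell+\mu}2-\frac{\ell-\mu}2\sqrt{1+r(z)^2}=\mu(1-D_a(z)).$$

Letting $x\to z$ in (1) shows that every unit vector $e$ satisfies

$$e^\top\nabla^2f\,e-\frac{\|\nabla f\|}{\lambda}|\langle\nabla\lambda,e\rangle|\ge\mu(1-D_a).$$

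Member $a$ contributes to $\operatorname{tr}(PV')$ the amount

$$-\frac p\lambda\Big(\operatorname{tr}(P\nabla^2f)-\frac{\langle\nabla f,P\nabla\lambda\rangle}{\lambda}\Big).$$

Choose a unit vector $e$ in the range of $P$ with $P\nabla\lambda=\langle\nabla\lambda,e\rangle e$. The other $n-1$ directions in that range each add at least $\mu$ to the trace. The bracket is therefore at least $\mu(n-D_a)$, which gives (2). ∎

The scale is a scalar, so each member's feedback acts in only one direction, while its curvature acts in all of them. This is why there is a threshold at each integer.

### 2.2 Convergence Below the Thresholds

**Theorem 2.3 (Convergence with a Learned Scale).** *Assume (A1)–(A3) and use either scale. There is $\theta_0>0$, depending on the family, such that parts 1 and 2 hold whenever $\limsup\gamma_k/\beta_k<\theta_0$.*

1. *If an equilibrium $z$ has $D(z)<1$, then it is the only equilibrium. Almost surely $x^k\to z$ and $v_a^k\to\lambda_a(z)^2$.*
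2. *If $D^*<2$, then almost surely the limit points of $(x^k)$ form a connected set of equilibria, and $v_a^k-\lambda_a(x^k)^2\to0$. In particular, $(x^k)$ converges if the equilibria are isolated.*
3. *Every compact invariant set of the drift in $\mathcal X$ has Hausdorff dimension at most $D^*$. If $\gamma_k/\beta_k\to0$, this almost surely includes the limit set of $(x^k)$.*

*Proof.* See Appendix B. ∎

The setting of [4] corresponds to $D(z)=0$ in part 1. That part needs the index at one point only, yet its conclusion is global.

## 3 Sharpness of the Thresholds

### 3.1 Prescribing the Drift

For the loss scale there is a direct way to produce a given drift.

**Lemma 3.1 (Realisation for the Loss Scale).** *Let $F$ be a smooth vector field on $\mathbb R^d$ that points strictly inwards on the boundary of $\mathcal X$. Put $\phi(x)=x+F(x)$, and suppose that $\|\nabla\phi_i\|\le\tau_i$ on $\mathcal X$, with $\tau_i>0$. For any $\kappa>1$ and $\varepsilon>0$ there is a family with $2d$ members and two scenarios that satisfies (A1)–(A3) for the loss scale, with*

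$$\kappa_a=\kappa,\qquad V=F\text{ on }\mathcal X,\qquad D^*<\textstyle\sum_i\tau_i+\varepsilon.$$

*Proof.* Cut $\phi$ off outside a neighbourhood of $\mathcal X$ so that it has compact support. Let $\tau=\sum_i\tau_i$, let $\xi$ be a fair random sign and let $b$ be large. Define

$$L_{i,\pm}=\tfrac12\|x\|^2\mp b\tau x_i+\xi\Big(1\pm\frac{\phi_i(x)}{b\tau_i}\Big)^{-1},\qquad p_{i,\pm}=\frac{\tau_i}{2\tau}.$$

Then $1/\lambda_{i,\pm}=1\pm\phi_i/(b\tau_i)$, and so

$$V=-\sum_i\frac{\tau_i}{2\tau}\sum_\pm(x\mp b\tau e_i)\Big(1\pm\frac{\phi_i}{b\tau_i}\Big)=-x+\phi=F.$$

As $b\to\infty$, all Hessians tend to $I$ uniformly on $\mathbb R^d$. We may therefore take $\mu_a\to1$ and $\ell_a=\kappa\mu_a$. On $\mathcal X$ we have $\lambda_a\to1$, $s_a\le(1+o(1))/b$ and $\|\nabla f_a\|\le b\tau+R$. Hence $D^*\le\tau+o(1)$. ∎

The gradient scale is more rigid, since it is determined by the same derivatives that drive the update. Nevertheless it has the same integer thresholds.

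**Theorem 3.2 (Arbitrary Dynamics Above Index $n$).** *Fix either scale, an integer $n\ge1$, and $\kappa>1$, $\varepsilon>0$. Let $F$ be a smooth vector field on $\mathbb R^n$ with $\langle F(x),x\rangle<0$ on the unit sphere. There is a family on the unit ball, with at most $2n+1$ members and two scenarios, that satisfies (A1)–(A3) and has*

$$\kappa_a=\kappa,\qquad D^*<n+\varepsilon,\qquad V=\delta F\ \text{ for some }\delta>0.$$

*The bounds on the Hessians hold on all of $\mathbb R^n$.*

*Proof.* For the loss scale, apply Lemma 3.1 to $\delta F$, for which $\tau_i=1+O(\delta)$. The gradient scale is treated in Appendix C. ∎

Taking $F$ to vanish on a smaller ball shows that the dimension bound of Theorem 2.3 is sharp at every positive integer, for both scales.

### 3.2 Failure of Convergence

**Corollary 3.3 (The Thresholds 1 and 2 are Sharp).** *Fix either scale, and $\kappa>1$, $\varepsilon>0$, $\theta>0$. For each statement below there are a family satisfying (A1)–(A3) with $\kappa_a=\kappa$, a starting point and a constant $C$ with the following property. Whenever $\gamma_k\le\theta\beta_k$ for all $k$, the statement holds with probability at least $1-C\sqrt S$.*

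1. *$D^*<1+\varepsilon$, there are three equilibria, and the iterates stay a fixed distance from one of them.*
2. *$D^*<2+\varepsilon$, there is exactly one equilibrium, and the iterates stay a fixed distance from it and have no limit.*

*Proof.* Let $J$ be rotation by a right angle. Apply Theorem 3.2 to $F(x)=x/4-x^3$ on $\mathbb R$ and to $F(x)=(\frac14-\|x\|^2)x+Jx$ on $\mathbb R^2$. The second field vanishes only at the origin. Part 3 of Proposition 1.1, with $\rho=\frac14$, gives both statements for $\theta\le\theta_0$.

For larger $\theta$, replace $L_a(\omega,x)$ by $L_a(\omega,x/M)$ and rescale the projection sets accordingly. The index and the condition numbers do not change. In the variable $x/M$ we recover the old algorithm, with $\gamma_k$ divided by $M$ for the gradient scale and by $M^2$ for the loss scale. Take $M$ large. ∎

**Remark 3.4 (Strong convexity is not enough).** The convergence theorem for the scale in [4] is applied to a main iterate that converges in mean square, and [4, Remark 2.6] obtains this from strong convexity. Corollary 3.3 shows that, without a common minimiser, strong convexity of every per-scenario loss does not suffice. This is so even for condition numbers arbitrarily close to one.

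### 3.3 Chaos and Fractional Dimension

Theorem 3.2 gives chaotic drifts once the index exceeds 3. For the loss scale, chaos appears as soon as Theorem 2.3 stops excluding it.

**Theorem 3.5 (Horseshoes Above Index 2).** *Use the loss scale, and fix a real number $\Delta\ge2$, and $\kappa>1$, $\varepsilon>0$. There is a family with two scenarios satisfying (A1)–(A3), with $\kappa_a=\kappa$ and $D^*<\Delta+\varepsilon$, whose drift has a compact invariant set of Hausdorff dimension greater than $\Delta-\varepsilon$. This set contains a suspension of a full shift on at least two symbols.*

*Proof.* See Appendix D. ∎

This is a statement about the drift. We do not claim that the noisy iterates remain on the horseshoe.

## 4 Two Investment Examples

Multiple equilibria and non-convergence also occur with exponential utility and normal returns. We use the loss scale, and let all members share one portfolio, which is the extreme case of a network that must compromise.

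First take one asset with excess return $0.4+Z$, where $Z$ is standard normal. Two equally likely members have risk aversions $\alpha=1$ and $\alpha=20$, and loss $e^{-\alpha x(0.4+Z)}$. For $x>0$,

$$V(x)=\frac{g(x)+g(20x)}{2x},\qquad g(y)=\frac{y(0.4-y)}{\sqrt{e^{y^2}-1}}.$$

At $x=0.01,\ 0.05,\ 0.2,\ 0.4$ the signs of $V$ are $+,-,+,-$, so there are at least three equilibria. At one of them the cautious member holds more than ten times their optimal position of $0.02$. Their loss is then so variable that the scaling almost removes them from training.

Next take two assets, and $N$ equally likely members indexed by equally spaced unit vectors $u_a\in\mathbb R^2$. Let $Z\in\mathbb R^2$ and $Z_0\in\mathbb R$ be independent standard normals, and fix $\vartheta>0$. Member $a$ is calibrated to excess returns $\vartheta Ju_a+Z$ and has salary risk $2\langle u_a,Z\rangle+Z_0$. Thus

$$L_a=\exp\big(-\langle x,\vartheta Ju_a+Z\rangle-2\langle u_a,Z\rangle-Z_0\big).$$

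**Proposition 4.1 (Non-Convergence with Exponential Utility).** *Let $R=2$ and $0<\|x^0\|<2$. For all sufficiently large $N$ there are $\theta_0,C>0$ such that, if $\gamma_k\le\theta_0\beta_k$ for all $k$, the iterates have no limit with probability at least $1-C\sqrt S$.*

*Proof.* The losses are lognormal, so (A1) holds, and

$$\frac{\nabla f_a}{\lambda_a}=(x+2u_a-\vartheta Ju_a)\,w(\|x+2u_a\|^2),\qquad w(t)=(e^{t+1}-1)^{-1/2}.$$

As $N\to\infty$ the drift converges uniformly on $\mathcal X$. At $x=\rho e$, with $e$ a unit vector, its limit is

$$-(\rho w_0+2w_1)e+\vartheta w_1Je,\qquad w_j=\frac1{2\pi}\int_0^{2\pi}\cos(j\varphi)\,w(\rho^2+4\rho\cos\varphi+4)\,d\varphi.$$

Since $w$ is positive and strictly decreasing, $-w_0<w_1<0$ for $\rho>0$. So the limit field vanishes only at the origin and points inwards at $\rho=2$. For small $\rho$,

$$\rho w_0+2w_1=\rho\big(w(4)+4w'(4)\big)+O(\rho^2),$$

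which is negative because $w'<-w/2$. The field therefore points outwards on a small circle. These properties persist on the resulting closed annulus for large $N$, and part 3 of Proposition 1.1 applies. ∎

**Remark 4.2 (A scale whose drift cannot cycle).** If positive losses are divided by their conditional means, the drift is $-\nabla\sum_ap_a\log f_a$ and has no periodic orbits. As in [8], the reason is that the scale is a function of the mean loss. The heuristic method of [4] already estimates this quantity.

## 5 Conclusions

For finite, strongly convex families with a sufficiently fast scale estimate and a non-binding constraint, the common minimiser used in [4] can be replaced by a bound on one index. A bound below 1 at an equilibrium gives global convergence to it, and a bound below 2 everywhere gives convergence to the set of equilibria. Neither number can be raised, for either scale.

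Our convergence theorem does not cover a scale that is learned slowly relative to the weights, and it gives no rate. For the gradient scale we have shown that the dimension bound is sharp only at integers.

## A Proof of Proposition 1.1

Constants $c,C>0$ may change from line to line but never depend on the step sizes. The initial state is arbitrary, so for almost-sure statements we may discard finitely many steps. We therefore assume that $\gamma_k\le\theta\beta_k$ for all $k$, with $\theta\le1$, and that $S\le1$. In part 3 the case $S>1$ is trivial if $C\ge1$.

The state $(x,m,v)$ lies in a compact set. Its increments have conditional second moment at most $C\beta_k^2$, so they tend to zero almost surely. Write $\zeta_k$ for any sum of a martingale difference with conditional variance at most $C\beta_k^2$ and a term bounded by $C\beta_k^2$. Then $\sum\zeta_k$ converges almost surely. By Doob's inequality, the supremum of the absolute values of its partial sums has mean at most $C\sqrt S$.

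**A last-exit bound.** Let $Z$ be a Lipschitz function of the state, and suppose that $Z_{k+1}\le Z_k-c\gamma_k+\zeta_k$ whenever $Z_k>u$. Then $Z_k\le u$ infinitely often. If $Z_j>u$ and $i$ is the last earlier index with $Z_i\le u$, we have

$$Z_j\le u+|Z_{i+1}-Z_i|+\sum_{i<k<j}\zeta_k.$$

It follows that

$$\limsup Z_k\le u\ \text{ a.s.},\qquad\text{and}\qquad\mathbb E\sup_k(Z_k-u)_+\le C\sqrt S\ \text{ if }Z_0\le u.\tag{3}$$

**One-step estimates.** Define the tracking error and the actual mean direction by

$$E=\sum_a\Big[2v_{\max}\|m_a-\bar Y_a(x)\|^2+(v_a-\lambda_a(x)^2)^2\Big],\qquad V^k=-\sum_ap_a\frac{\nabla f_a(x^k)}{\sqrt{v_a^k}}.$$

Then $\|V^k-V(x^k)\|\le C\sqrt{E_k}$ and $\|\nabla_xE\|\le C\sqrt E$.

Hold $x=x^k$ fixed, and write $\mathbb E_k$ for expectation given the past. Projections are non-expansive and $\mathbb E\|Y_a-m\|^2=\lambda_a^2+\|m-\bar Y_a\|^2$. Therefore

$$
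\begin{aligned}
\mathbb E_k\|m_a^{k+1}-\bar Y_a\|^2&\le(1-2p_a\beta_k)\|m_a^k-\bar Y_a\|^2+C\beta_k^2,\\
\mathbb E_k(v_a^{k+1}-\lambda_a^2)^2&\le(1-2p_a\beta_k)(v_a^k-\lambda_a^2)^2+2p_a\beta_kv_{\max}\|m_a^k-\bar Y_a\|^2+C\beta_k^2.
\end{aligned}
$$

Adding these and then moving $x$ gives

$$E_{k+1}\le(1-c\beta_k)E_k+C\gamma_k+\zeta_k.\tag{4}$$

By (3), $\limsup E_k\le C\theta$ almost surely.

Fix $R'<R$ and suppose that $\|x^k\|\le R'$. Projection changes a step of length $l$ by at most $l^2/(R-R')$, so $\mathbb E_k[x^{k+1}-x^k]=\gamma_kV^k+O(\gamma_k^2)$. Taylor expansion now gives, for any smooth $h$,

$$h(x^{k+1})=h(x^k)+\gamma_k\langle\nabla h(x^k),V^k\rangle+\zeta_k,\tag{5}$$

$$E_{k+1}\le(1-c\beta_k)E_k+C\gamma_k\sqrt{E_k}\,\|V^k\|+\zeta_k.\tag{6}$$

For $h(x)=\|x\|^2$, (5) holds with "$\le$" at every point of $\mathcal X$.

**The boundary.** By (A2), choose $\eta,c_0>0$ such that $\langle V(x),x\rangle\le-c_0$ when $\|x\|^2\ge R^2-4\eta$. Put $Z=\|x\|^2+\iota E$, where $\iota\max E\le\eta$. When $Z_k>R^2-3\eta$, (4) and (5) give

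$$Z_{k+1}-Z_k\le\gamma_k\big(-2c_0+C\sqrt{E_k}+C\iota\big)-\iota c\beta_kE_k+\zeta_k.$$

Use $C\sqrt E\le c_0/2+C'E$, and take first $\iota$ and then $\theta$ small. The right side is then at most $-c_0\gamma_k+\zeta_k$. By (3), almost surely $\|x^k\|^2\le R'^2:=R^2-2\eta$ for all large $k$. If $\|x^0\|^2\le R^2-4\eta$, this holds for all $k$ with probability at least $1-C\sqrt S$.

**Part 1.** Put $W=U+E$ and $Q=\|V\|^2+E$. Approximate $U$ within $\delta$ in $C^1(\mathcal X)$ by a smooth function $h$. By (5) and (6), for large $k$ the increment of $h+E$ is at most

$$\gamma_k\big(-\|V\|^2+C\|V\|\sqrt{E_k}+CE_k+C\delta\big)-c\beta_kE_k+\zeta_k\ \le\ -\gamma_k(Q_k/2-C\delta)+\zeta_k,$$

provided that $\theta$ is small. Only $\zeta_k$ depends on the choice of $h$. So almost surely, for every rational $\delta>0$, all large $i$ and all $j>i$,

$$W_j-W_i\le3\delta-\sum_{k=i}^{j-1}\gamma_k(Q_k/2-C\delta).\tag{7}$$

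Suppose that $W_k$ does not converge. Choose $u$ strictly between its lower and upper limits, and not a value of $U$ at an equilibrium. By compactness, $Q$ is bounded away from zero while $W$ is in a small interval around $u$. The increments of $W_k$ tend to zero, so it crosses this interval upwards infinitely often. For small $\delta$ this contradicts (7).

Thus $W_k$ converges. By (7), $\sum_{k=i}^{j-1}\gamma_kQ_k\to0$ as $i\to\infty$, uniformly over windows with $\sum_{k=i}^{j-1}\gamma_k\le1$. By (5), $\|x^j-x^i\|\le C\sum_{k=i}^{j-1}\gamma_k+o(1)$. If $\|V(x^i)\|$ exceeded a positive constant infinitely often, it would therefore exceed half that constant on infinitely many windows of fixed length. This is impossible, so $V(x^k)\to0$.

Finally, for small $\theta$, (6) gives $E_{k+1}\le(1-c\beta_k)E_k+C\gamma_k\|V(x^k)\|^2+\zeta_k$. The last-exit bound, for each $u>0$, shows that $E_k\to0$.

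**Part 2.** Here $E_k\to0$, and projection of $x$ occurs only finitely often. Hence $x^{k+1}=x^k+\gamma_k(V(x^k)+e_k+\xi_k)$, where $e_k\to0$ and the $\xi_k$ are martingale differences of bounded variance. For a bounded sequence of this form, with $V$ Lipschitz, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, the limit set is almost surely compact and invariant [18, Propositions 4.1 and 4.2, Remark 4.5, Theorem 5.7].

**Part 3.** Shrink $\eta$ so that $\rho^2+4\eta\le\|x^0\|^2\le R^2-4\eta$ and $\langle V(x),x\rangle$ is positive for $\rho^2\le\|x\|^2\le\rho^2+4\eta$. Repeat the boundary argument with $Z=-\|x\|^2+\iota E$ and $u=-\rho^2-3\eta$, stopped when $\|x^k\|\le\rho$. With probability at least $1-C\sqrt S$ we obtain $\rho^2+2\eta\le\|x^k\|^2\le R^2-2\eta$ for all $k$.

Suppose also that $\|V\|\ge c_1>0$ on the annulus. For small $\theta$ we eventually have $\|V^k-V(x^k)\|\le c_1/2$. If $x^k\to x^\infty$, then (5) applied to the coordinate functions gives $\langle x^k,V(x^\infty)\rangle\to\infty$, which is impossible. ∎

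## B Proof of Theorem 2.3

**Part 1.** Since $V(z)=0$,

$$V(x)=-\sum_a\frac{p_a}{\lambda_a(x)}\Big[\nabla f_a(x)-\nabla f_a(z)-\frac{\lambda_a(x)-\lambda_a(z)}{\lambda_a(z)}\nabla f_a(z)\Big].$$

By (1), $\langle V(x),x-z\rangle\le-c\|x-z\|^2$ on $\mathcal X$. Hence $c\|x-z\|\le\|V(x)\|\le C\|x-z\|$. Apply part 1 of Proposition 1.1 with $U$ a large multiple of $\|x-z\|^2$.

**Part 2.** By (2), $\operatorname{tr}(PV')\le-c$ for every projection of rank two. For the deterministic flow this is the hypothesis of [15, 16]. To handle the noise we need a Lyapunov function, which we now construct.

By (A2), the flow $\Phi_t$ of $V$ maps $\mathcal X$ into itself. The logarithmic derivative of the area spanned by two transported tangent vectors is $\operatorname{tr}(PV')$, where $P$ projects onto their span. So the one-form $\alpha=\sum_iV_i\,dx_i$ satisfies $\|\Phi_t^*d\alpha\|\le Ce^{-ct}$ on $\mathcal X$. Put

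$$\omega_T=\int_0^T\Phi_t^*d\alpha\,dt,\qquad\alpha_T=\alpha+\omega_T(V,\cdot\,).$$

The form $\omega_T$ is closed, and its Lie derivative along $V$ is $\Phi_T^*d\alpha-d\alpha$. Cartan's formula gives $d\alpha_T=\Phi_T^*d\alpha$, which tends to zero uniformly.

The forms $\alpha_T$ converge uniformly to a continuous form $\alpha_\infty$. By Stokes' theorem its integral around every triangle is zero, so $\alpha_\infty=-dU$ for some $U\in C^1(\mathcal X)$. Since $\omega_T$ is antisymmetric and uniformly bounded,

$$\langle\nabla U,V\rangle=-\|V\|^2,\qquad\|\nabla U\|\le C\|V\|.$$

The kernel of $V'$ has dimension at most one, since otherwise $\operatorname{tr}(PV')=0$ for some $P$ of rank two. By the implicit function theorem, the equilibria lie locally on smooth curves. The values of $U$ at equilibria are critical values of its restrictions to these curves. By Sard's theorem for $C^1$ functions of one variable, they form a null set.

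Part 1 of Proposition 1.1 now applies. The limit set is connected because $x^{k+1}-x^k\to0$.

**Part 3.** Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of the symmetric part of $V'$. We use the following theorem [17, 15]. If $0\le n<d$, $0\le s\le1$ and $\sigma_1+\dots+\sigma_n+s\sigma_{n+1}<0$ on a compact invariant set, then that set has Hausdorff dimension at most $n+s$.

Take the combination of (2) for ranks $n$ and $n+1$ with weights $1-s$ and $s$, noting that (2) is trivial for rank zero. It shows that the hypothesis holds whenever $n+s>D^*$. The case $D^*\ge d$ needs no proof. The statement about the limit set follows from part 2 of Proposition 1.1. ∎

## C Proof of Theorem 3.2 for the Gradient Scale

Choose $K<\kappa-1$ close to $\kappa-1$, and put

$$q=\frac n{2n+K},\qquad h=qK,\qquad c=K\sqrt{q(1-q)}.$$

Let $\xi$ equal $K-h$ with probability $q$ and $-h$ otherwise. It has mean zero and standard deviation $c$. Let $b$ be large and $\nu=b^{-1/2}$. We use $2n+1$ equally likely members,

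$$
\begin{aligned}
L_{i,\pm}&=\tfrac12\|x\|^2+\tfrac h2x_i^2\pm b\big(n+h+\tfrac\nu2\big)x_i+\tfrac\xi2(b\pm x_i)^2+g_{i,\pm}(x),\\
L_0&=\tfrac12\|x\|^2+\tfrac b\nu\,\xi x_1+g_0(x).
\end{aligned}
$$

Here $g_{i,-}=0$, and the deterministic functions $g_i:=g_{i,+}$ and $g_0$ will be chosen below. On the unit ball the scales are $\lambda_{i,\pm}=c(b\pm x_i)$ and $\lambda_0=cb/\nu$. Adding the members in pairs gives

$$-(2n+1)cb\,V=H+\nu\nabla g_0+\sum_i\frac{\nabla g_i}{1+x_i/b},$$

where

$$H=\nu x+\sum_i\frac{2x-(2n+\nu)x_ie_i}{1-x_i^2/b^2}=\sum_i\frac{x_i^2}{b^2-x_i^2}\big(2x-(2n+\nu)x_ie_i\big).$$

Let $\chi$ be a fixed smooth cutoff, equal to one near the unit ball and supported in the ball of radius two. Then $G=\chi\,(H+b^{-2}F)$ is $O(b^{-2})$ in $C^2(\mathbb R^n)$. Define

$$g_i=-b(1+x_i/b)^2G_i,\qquad g_0=\frac b\nu\sum_i(1+x_i/b)G_i.$$

Since $\nu g_0=-\sum_ig_i/(1+x_i/b)$, the product rule gives

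$$\nu\nabla g_0+\sum_i\frac{\nabla g_i}{1+x_i/b}=\sum_i\frac{g_i\,e_i}{b(1+x_i/b)^2}=-G.$$

Hence $V=F/((2n+1)cb^3)$ on the unit ball.

All the corrections $g$ are $O(b^{-1/2})$ in $C^2(\mathbb R^n)$. Without them, every Hessian has eigenvalues in $\{1,1+K\}$. So for large $b$ we may take $\mu_a=1-o(1)$ and $\ell_a=\kappa\mu_a$. Uniformly on the unit ball, $r_0\to0$ and

$$r_{i,\pm}\to\frac{n+h}c=\frac{2\sqrt{n(n+K)}}K.$$

At this value $\sqrt{1+r^2}=1+2n/K$. Therefore $D^*\to n(\kappa-1)/K$, which is below $n+\varepsilon$ when $K$ is close enough to $\kappa-1$. ∎

## D Proof of Theorem 3.5

It suffices to treat $\Delta=n+s$ with an integer $n\ge2$ and $0<s<1$. We fix a small $\eta>0$, then a large $T$, then a large $M$. We build a periodically forced planar system and then embed it in a field to which Lemma 3.1 applies.

**The clock.** Let an angle evolve by

$$\dot\varphi=\Omega(\varphi)=\eta\big(\delta+\sin^2(\varphi/2)\big),\qquad0<\delta<1.$$

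The time taken to cross the arc $|\varphi|\le\eta$ is continuous in $\delta$ and tends to infinity as $\delta\to0$. The time spent outside the arc is bounded in terms of $\eta$ alone. For a constant $\tau$ fixed below, choose $\delta$ so that the crossing takes time $T+\tau+2$. The period is then $P=T+O(1)$ as $T\to\infty$.

**The return map.** Consider $\dot u=A(\varphi,u,z)$ and $\dot z=-z+B(\varphi,u)$, with $A=B=0$ outside the arc. Let $\psi$ be a non-zero smooth bump supported in $(0,1)$, with values in $[0,1]$. We divide the crossing into four phases. In each, $t$ is the time since the phase began, and the coefficients are smooth and vanish near its ends.

1. For time $T$, take $B=0$ and $A=\sigma(t)u$ with $0\le\sigma\le s$, so that $u$ is multiplied by $\Lambda=e^{s(T-1)}$.
2. For time 1, take $A=0$ and $B=\eta\psi(t)g(u)$. This sends $z$ to $e^{-1}z+c_2g(u)$.
3. For time $\tau$, take $B=0$ and $A=\sigma(t)u$ with $-2\le\sigma\le0$, so that $u$ is multiplied by $c:=c_2c_4e^{-\tau}$.
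4. For time 1, take $B=0$ and $A=-\eta\psi(t)z$. This sends $u$ to $u-c_4z$.

The constants $c_2,c_4\in(0,1)$ depend only on $\eta$ and $\psi$. Phase 3 is possible once $\tau>-\log(c_2c_4)$, and we fix such a $\tau$.

Let $N=\lfloor c\Lambda/20\rfloor$. Take $g$ smooth and bounded, with $|g'|\le4$ and $g=3j$ on $[3j-1,3j+1]$ for $0\le j<N$. Composing the phases, the map over one period is

$$u'=c\big(\Lambda u-g(\Lambda u)\big)-\nu z,\qquad z'=e^{-P}z+c_5\,g(\Lambda u),$$

where $\nu=c_4e^{-T-\tau-1}$ and $c_5=c_2e^{T+1-P}\in(0,1)$.

**The horseshoe.** For a sequence $(j_k)\in\{0,\dots,N-1\}^{\mathbb Z}$, define

$$z_k=3c_5\sum_{i\ge1}e^{-(i-1)P}j_{k-i},\qquad u_k=\sum_{i\ge0}(c\Lambda)^{-i-1}(3cj_{k+i}+\nu z_{k+i}).$$

For large $T$ we have $0\le z_k\le6N$, and so $\nu z_k\le c/2$ because $s<1$. It follows that $0\le u_k\le6N/\Lambda\le0.3c$. Hence

$$\Lambda u_k-3j_k=(u_{k+1}+\nu z_k)/c\in[0,1].$$

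So $g(\Lambda u_k)=3j_k$, and $(u_k,z_k)$ is an orbit of the return map.

Put $w=u-\nu z/(c\Lambda-e^{-P})$. Then $w_{k+1}=c\Lambda w_k-c_6j_k$ for a constant $c_6>0$. In the coordinates $(w,z)$, our points therefore form a product of two self-similar Cantor sets, each with $N$ separated pieces. Their ratios are $1/(c\Lambda)$ and $e^{-P}$, and the return map acts as the full shift. By the dimension formula for self-similar sets and the product inequality [21, Chapters 7 and 9], this set has dimension at least

$$\frac{\log N}{\log(c\Lambda)}+\frac{\log N}P\ \longrightarrow\ 1+s\qquad(T\to\infty).$$

Fix $T$ large. The orbits above are uniformly bounded. In the formulae for $A$ we may thus replace $u$ and $z$ by $\chi(u)$ and $\chi(z)$ without changing these orbits, where $\chi$ is smooth and bounded, $0\le\chi'\le1$, and $\chi$ is the identity on a long interval. Now $A$, $B$ and their first derivatives are bounded, and

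$$-2\le\partial_uA\le s,\qquad|\partial_zA|\le\eta,\qquad|\partial_uB|\le4\eta.$$

**The embedding.** Write $x=(y,z,x')\in\mathbb R^2\times\mathbb R\times\mathbb R^{n-2}$. Let $\varphi$ be the polar angle of $y$ and put $u=\|y\|-M$. Take smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. The first vanishes near zero and equals one on $[\frac12,\infty)$. The second vanishes on $[0,2]$ and equals one on $[3,\infty)$. Define

$$F=\chi_1\Big(\frac{\|y\|}M\Big)\Big[\Omega(\varphi)Jy+A\frac y{\|y\|}+Be_3\Big]-ze_3-\eta\,\chi_2\Big(\frac{\|x\|}M\Big)x.$$

On the sphere of radius $3M$ we have $\langle F,x\rangle\le-9\eta M^2+O(M)<0$ for large $M$. The ball of this radius contains the suspension of our horseshoe, multiplied by a unit cube in $x'$. This is a compact invariant set, and its dimension exceeds $n+s-\varepsilon$ by our choice of $T$.

It remains to bound the Jacobian on the ball. The terms containing $\Omega$ or $\chi_2$ contribute $O(\eta)$, as do $\partial_zA$ and $\partial_uB$. In the terms containing $A$ or $B$, differentiating $\varphi$, $y/\|y\|$ or $\chi_1$ produces a factor $O(1/M)$. Also $y/\|y\|=e_1+O(\eta)$ wherever $A\ne0$. For large $M$, therefore,

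$$I+F'=\operatorname{diag}\big(1+\chi_1\partial_uA,\ 1,\ 0,\ 1,\dots,1\big)+O(\eta),$$

with an implied constant depending only on $n$. Since $|1+\chi_1\partial_uA|\le1+s$, Lemma 3.1 applies with $\sum_i\tau_i=n+s+O(\eta)$. Taking $\eta$ small completes the proof. ∎
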